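# Irreducible S-semigood Transformations for Low-Rank Semidefinite Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear transformation on the real symmetric $n\times n$ matrices is $s$-semigood if trace minimization recovers every positive semidefinite matrix of rank at most $s$ from its measurements. We ask how far these measurements can be merged into fewer linear combinations without losing this property. Although $2sn$ generic combinations always determine the matrix among positive semidefinite matrices of rank at most $s$, we construct, for every $s\ge1$ and $n\ge3200s$, an $s$-semigood transformation with $n(n+1)/2-2551$ measurements of which not one can be saved. This has no counterpart in sparse nonnegative recovery. Under the quantitative condition $SG_s(\zeta,\theta)$, and for $s\le n/2$, we show that the worst-case number of combinations needed is $sn+\min\{1,\zeta\theta\}^2n^2$, up to absolute constant factors.

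**Keywords:** low-rank semidefinite matrix recovery, $s$-semigoodness, null space property, compression of measurements, inertia

## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $\mathcal A:\mathbb S^n\to\mathbb R^m$ be linear. *Low-rank semidefinite matrix recovery* is the problem

$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal AX=b,\ X\succeq0, \tag{1}$$

which is usually replaced by the semidefinite program (SDP)

$$\min\ \operatorname{tr}(X)\quad\text{s.t.}\quad \mathcal AX=b,\ X\succeq0. \tag{2}$$

For diagonal $X$ we obtain sparse nonnegative recovery (SNR) and its linear programming relaxation. Juditsky, Kılınç Karzan and Nemirovski [7] introduced $s$-semigoodness to describe exact recovery in SNR. Kong, Sun and Xiu [11] carried it over to (2), together with a quantitative condition $SG_s(\zeta,\theta)$, by a principle that transfers statements from vectors to matrices.

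Well-designed $s$-semigood transformations need only $O(sn)$ measurements [6, 9]. Suppose instead that an $s$-semigood $\mathcal A$ is given and that $m$ is much larger than $sn$. We would like to store a short vector $Bb$ and solve (2) with the constraints $B\mathcal AX=Bb$. This paper studies the following question.

*How few rows can $B$ have if $B\mathcal A$ is to remain $s$-semigood?*

For problem (1) the corresponding question has a standard answer by dimension counting; see, e.g., [10]. The vectors $\mathcal A(X-X')$, with $X,X'\succeq0$ of rank at most $s$, form a semialgebraic cone of dimension at most $2sn$. A generic $B$ with $2sn$ rows annihilates no nonzero vector of this cone, and hence preserves recovery by (1). For (2) the answer is very different.

**Irreducible Transformations** For $n\ge3200s$ there is an $s$-semigood transformation whose kernel has dimension $2551$ and for which no $B$ saves even one measurement (Theorem 3.4). Thus (2) may need all but a bounded number of the $n(n+1)/2$ possible measurements, while (1) needs at most $2sn$ combinations of them. In SNR with $s$ fixed, the kernel dimension of such a sensing matrix must tend to infinity with $n$ (Proposition 2.3).

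**The Role of the Parameters** For $s\le n/2$, the worst case over all transformations satisfying $SG_s(\zeta,\theta)$ is of order $sn+\min\{1,\zeta\theta\}^2n^2$ (Theorem 4.3). In particular, even $SG_s(1/2,1)$ does not guarantee a compression to $o(n^2)$ measurements.

The closest earlier work that we know concerns vectors. Casazza, Chen and Lynch [5] showed that a subgaussian $B$ preserves the null space property with a number of rows of order $s\log(n/s)$, times a factor depending on the given matrix. Cahill, Chen and Wang [3] showed that an invertible $B$ cannot always turn the null space property into the restricted isometry property. Our lower bounds hold for every $B$ and concern exact recovery itself. For matrices, subspaces in which every nonzero element has more than $s$ eigenvalues of each sign appear in [4, 6, 9, 14]. The constructions in [6, 9] make these subspaces large. We show that one can be maximal under inclusion and yet have bounded dimension. To our knowledge, neither this question nor the one above has been considered before.

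In Section 2 we express compression in terms of kernels and treat the vector case. In Section 3 we construct irreducible transformations. In Section 4 we prove the matching bounds under $SG_s(\zeta,\theta)$. Section 5 contains some remarks.

## 2 Compression and the Vector Case

We begin with the definitions and the kernel criterion on which both main theorems rest. Throughout, $s\ge1$, and $n_-(Z)$ is the number of negative eigenvalues of $Z$.

**Definition 2.1** *We call $\mathcal A:\mathbb S^n\to\mathbb R^m$* $s$-semigood *if every $W\succeq0$ of rank at most $s$ is the unique solution of (2) with $b=\mathcal AW$. In that case, $\mu_s(\mathcal A)$ is the least number of rows of a matrix $B$ for which $B\mathcal A$ is $s$-semigood. We call $\mathcal A$* irreducible *if $\mu_s(\mathcal A)=m$.*

A subspace $L\subseteq\mathbb S^n$ will be called *$s$-semigood* if

$$n_-(Z)\ge s+1\quad\text{for all } Z\in L\setminus\{0\}\text{ with }\operatorname{tr}Z\le0. \tag{3}$$

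It will be called *$s$-indefinite* if $n_-(Z)\ge s+1$ for all $Z\in L\setminus\{0\}$. The next lemma is known: part i) is the semiNSP characterization in [11], and for part ii) see [4, 6, 14].

**Lemma 2.2** *i) $\mathcal A$ is $s$-semigood if and only if $\ker\mathcal A$ is $s$-semigood.*

*ii) Every $W\succeq0$ of rank at most $s$ is the only feasible point of (2) with $b=\mathcal AW$ if and only if $\ker\mathcal A$ is $s$-indefinite.*

**Proof** If $X\ne W$ is feasible, then $Z=X-W$ is a nonzero kernel element that is positive semidefinite on $\ker W$. Hence $n_-(Z)\le s$. Conversely, every nonzero kernel element with $n_-(Z)\le s$ arises in this way, with $X$ and $W$ its positive and negative parts. Since $\operatorname{tr}Z=\operatorname{tr}X-\operatorname{tr}W$, both statements follow. □

The kernels of the transformations $B\mathcal A$ are exactly the subspaces containing $\ker\mathcal A$. Thus $\mu_s(\mathcal A)$ is the least codimension of an $s$-semigood subspace containing $\ker\mathcal A$.

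The same definitions and criterion apply to SNR, with entries in place of eigenvalues. There, irreducibility forces the kernel to grow with $n$. The reason is essentially Marcus's observation [12] that minimal multiply positively spanning sets have bounded size; see also [15].

**Proposition 2.3** *If $A\in\mathbb R^{m\times n}$ is an irreducible $s$-semigood matrix for SNR and $k=\dim\ker A$, then*

$$n\le2s+1+\sum_{l=1}^{s+1}(2k)^l.$$

**Proof** We use Steinitz's theorem: if finitely many linear functionals on a $k$-dimensional space are such that each nonzero vector makes one of them positive, then at most $2k$ of them already have this property.

Let $D$ be the set of nonzero $z\in\ker A$ with $\sum_i z_i\le0$. For an index set $J$ with $|J|\le s$, apply the theorem to the functionals $\sum_i z_i$ and $-z_i$, $i\notin J$. We obtain a set $I(J)$ of at most $2k$ indices outside $J$ in which every $z\in D$ has a negative entry.

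Let $I$ consist of all terms of all sequences $(i_1,\dots,i_l)$ with $l\le s+1$ and $i_j\in I(\{i_1,\dots,i_{j-1}\})$ for each $j$. Then $|I|\le\sum_{l=1}^{s+1}(2k)^l$, and every $z\in D$ has at least $s+1$ negative entries in $I$.

If $n\ge|I|+2s+2$, take $z'$ supported outside $I$ whose nonzero entries are $s+1$ ones and $s+1$ minus ones. Then $z'\notin\ker A$, and $\ker A+\mathbb Rz'$ is $s$-semigood. This contradicts irreducibility. □

## 3 Irreducible S-semigoodness

We will construct an $s$-indefinite subspace of bounded dimension that cannot be enlarged. The building block is a five-parameter family of quadratic forms, in about $3p$ variables, that nearly loses its last negative direction at $p^2$ different parameter values. Each of these values imposes a linear condition on any form that could be adjoined to the family. A bounded number of such families will impose enough conditions to leave no room.

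We identify symmetric matrices with quadratic forms $H[w]$ and bilinear forms $H(w,w')$. We use Finsler's lemma in the following form.

**(F)** *If $\Lambda\succeq0$ and $H$ is positive definite on $\ker\Lambda$, then $H+K\Lambda\succ0$ for all large $K$.*

A value of $K$ that works for $H$ also works for all nearby forms, as do all larger values.

Fix an integer $p\ge1$, and write $u=(u_0,t,x,y_0,y_1)\in\mathbb R^5$. Let $[i]\in\{0,1\}$ be the parity of $i$. For $1\le j\le p$ put

$$\alpha_j=\frac{j-1/2}{p},\qquad \alpha_j^\pm=\alpha_j\pm\frac1{3p}\in(0,1).$$

Let $\mathcal F$ be the following list of $3p+3$ linear functions of $u$:

$$\begin{aligned}
a_i&=x-2ipt+i^2p^2u_0-y_{[i]} &&(0\le i\le p),\\
b_0&=t,\qquad b_1=p^2u_0-t,\\
c_j^\pm&=(1-\alpha_j^\pm)y_0+\alpha_j^\pm y_1-\big(p^2\alpha_j^\pm(1-\alpha_j^\pm)+\tfrac19\big)u_0 &&(1\le j\le p).
\end{aligned}$$

On the hyperplane $u_0=1$ we also use the function $q=t^2-x$, and we put $\mathcal F^+=\{q\}\cup\mathcal F$. The inequalities $f\ge0$, $f\in\mathcal F$, describe a polyhedron that meets the region $q\ge0$ in $p^2$ isolated points. This is a two-level parabolic version of the folding idea of Ben-Tal and Nemirovski [2]; see also [1, 8].

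Let $\mathcal R=\{\frac12,\frac32,\dots,p^2-\frac12\}$. Each $r\in\mathcal R$ has a unique representation

$$r=ip+(i'-i)(j-\tfrac12),\qquad i\text{ even},\quad |i'-i|=1,\quad 0\le i,i'\le p,\quad 1\le j\le p. \tag{4}$$

For $u_0=1$ we have $q+a_i=(t-ip)^2-y_{[i]}$. Completing the square gives

$$q+(1-\alpha_j^\pm)a_i+\alpha_j^\pm a_{i'}+c_j^\pm=(t-r)^2\mp\tfrac23(i'-i)(t-r). \tag{5}$$

Let $I_r=\{q,a_i,a_{i'},c_j^+,c_j^-\}$. Let $v_r\in\mathbb R^{\mathcal F^+}$ be supported on $I_r$, with respective entries

$$1,\quad\sqrt{1-\alpha_j},\quad\sqrt{\alpha_j},\quad 1/\sqrt2,\quad1/\sqrt2 .$$

Averaging the two identities (5), we obtain

$$\sum_{f\in\mathcal F^+}v_{r,f}^2\,f(u)=(t-r)^2\qquad(u_0=1). \tag{6}$$

Finally, let $\mathcal W=\mathbb R\times\mathbb R^{\mathcal F^+}$, with elements $z=(z_0,\hat z)$, and put

$$\mathcal W(u)=\{z\in\mathcal W:u_0z_0+tz_q=0\},\qquad w_r=(-r,v_r).$$

**Lemma 3.1** *Let $\mathcal K$ be a compact set of quadratic forms on $\mathcal W$, none of which vanishes at all the vectors $w_r$. Then there is a linear map $P$ from $\mathbb R^5$ to the quadratic forms on $\mathcal W$ with the following properties.*

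*a) For every $u\ne0$, the form $P(u)$ takes a negative value on $\mathcal W(u)$.*

*b) For every $H\in\mathcal K$ there are $u$ with $u_0=1$ and $\lambda\in\mathbb R$ such that $P(u)+\lambda H$ is positive definite on $\mathcal W(u)$.*

**Proof** The sum of the entries of $v_r$ depends only on the index $j$ in (4). Call it $\sigma_j$, and note that $\sigma_j<4$. Let $\Delta$ be the diagonal matrix on $\mathbb R^{\mathcal F^+}$ with entry $\sigma_j^2$ at $c_j^\pm$ and zeros elsewhere. For $\delta\in(0,1)$ and $\varepsilon\in(0,1/4)$, to be chosen below, put

$$E=\Delta-\mathbf 1\mathbf 1^T-\delta I,\qquad
P(u)[z]=u_0z_0^2-xz_q^2+\sum_{f\in\mathcal F}f(u)z_f^2+\varepsilon u_0E[\hat z],$$

where $\mathbf 1$ is the all-ones vector. Since $\Delta[v_r]=\sigma_j^2$ and $\|v_r\|^2=3$, we have $E[v_r]=-3\delta$.

When $u_0=1$, we use $\hat z$ as coordinates on $\mathcal W(u)$, so that $z_0=-tz_q$. The restriction of $P(u)$ then has matrix

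$$F(u)=\operatorname{Diag}\big(f(u)\big)_{f\in\mathcal F^+}+\varepsilon E.$$

We first prove a), assuming $96^2\varepsilon<3\delta$. If $u_0>0$, we may take $u_0=1$. Suppose that $F(u)\succeq0$. Its diagonal shows that $q,a_i,b_0,b_1\ge0$ and $c_j^\pm\ge-16\varepsilon$. Thus $0\le t\le p^2$, and some $r\in\mathcal R$ has $|t-r|\le1/2$. The two identities (5) give

$$\tfrac16|t-r|\le|t-r|\big(\tfrac23-|t-r|\big)\le16\varepsilon .$$

By (6), $F(u)[v_r]=(t-r)^2-3\delta\varepsilon<0$, a contradiction.

If $u_0<0$, the coordinate vectors indexed by $b_0$ and $b_1$ lie in $\mathcal W(u)$. Their values under $P(u)$ have the negative sum $u_0(p^2-2\varepsilon(1+\delta))$.

If $u_0=0$ and $P(u)\succeq0$ on $\mathcal W(u)$, the same two vectors show that $t=0$. Then $\mathcal W(u)=\mathcal W$, and the entries at $q,a_0,a_1$ give $y_0,y_1\le x\le0$. Now $c_1^+\ge0$ forces $y_0=y_1=0$, and hence $u=0$. This proves a).

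We now prove b). For $r$ as in (4), put

$$u^r=\big(1,\ r,\ r^2,\ (r-ip)^2,\ (r-i'p)^2\big).$$

The functions in $I_r$ vanish at $u^r$, and all other functions in $\mathcal F^+$ are positive there. For $b_0,b_1$ this is clear. For $a_l$ with $l\ne i,i'$ it follows from $|r-lp|>p$. For $c_l^\pm$ it follows from (5) with $j$ replaced by $l$.

On the hyperplane $u_0=1$, the differentials of $a_i,a_{i'},c_j^+,c_j^-$ are linearly independent. Indeed, the last two span $dy_0,dy_1$, and modulo these the first two are $dx-2ip\,dt$ and $dx-2i'p\,dt$. Together with (6), this shows that the derivative of $(f)_{f\in I_r}$ at $u^r$ has image

$$\Big\{\beta\in\mathbb R^{I_r}:\sum_f v_{r,f}^2\beta_f=0\Big\}.$$

The vector $\beta_f=\sigma_j/v_{r,f}-\Delta_{ff}$ belongs to this image. Choose a direction $d^r$, parallel to the hyperplane, that is mapped to it. The $I_r$-block of $F(u^r+\varepsilon d^r)$ is then $\varepsilon(\Lambda_r-\delta I)+O(\varepsilon^2)$, where

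$$\Lambda_r=\operatorname{Diag}(\sigma_j/v_{r,f})_{f\in I_r}-\mathbf 1\mathbf 1^T .$$

By the Cauchy–Schwarz inequality, $\Lambda_r\succeq0$ and its kernel is spanned by $v_r$.

For $H\in\mathcal K$ and $u_0=1$, let $H_t$ be the matrix of $H$ on $\mathcal W(u)$. It depends polynomially on $t$. Let $H^r$ be the $I_r$-block of $H_r$. For some $r$ we have $H^r[v_r]=H[w_r]\ne0$, so (F), applied to $\pm H^r$, gives $\Lambda_r+\lambda H^r\succ0$ for some $\lambda$. By compactness, we can fix $\delta$ and finitely many pairs $(r,\lambda)$ such that each $H\in\mathcal K$ satisfies

$$\Lambda_r+\lambda H^r\succeq2\delta I$$

for one of these pairs.

For that pair, consider $F(u)+\varepsilon\lambda H_t$ at $u=u^r+\varepsilon d^r$. Its $I_r$-block is at least $(\varepsilon\delta-O(\varepsilon^2))I$. The complementary block tends to a positive diagonal matrix as $\varepsilon\to0$, and the off-diagonal block is $O(\varepsilon)$. These estimates are uniform in $H$. Taking the Schur complement changes the $I_r$-block by $O(\varepsilon^2)$, so the matrix is positive definite for all sufficiently small $\varepsilon$. This proves b). □

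To combine several such families, we need forms that keep them from interfering with one another. Assume from now on that $n\ge3200s$. Consider the index set

$$\Gamma=\{(\kappa,\tau,\mu,\nu):1\le\kappa\le3,\ 1\le\tau\le17,\ 1\le\mu\le\nu\le4\},\qquad|\Gamma|=510 .$$

We call $\kappa$ the *class* of an index. Decompose $\mathbb R^n$ orthogonally as

$$\mathbb R^n=B_0\oplus\bigoplus_{g\in\Gamma}B_g,\qquad B_g=\mathbb R^s\times(\mathbb R^s)^5,\qquad\dim B_0=n-3060s\ge140 .$$

If $w$ has component $(\xi,\xi^0,\dots,\xi^4)$ in $B_g$ and $u=(u_0,\dots,u_4)\in\mathbb R^5$, put

$$M_g(u)[w]=2\sum_{c=0}^4u_c\langle\xi,\xi^c\rangle .$$

For $u\ne0$, this form has exactly $s$ eigenvalues of each sign. Its kernel is

$$N_g(u)=\Big\{w\in\mathbb R^n:\xi=0,\ \sum_cu_c\xi^c=0\Big\}.$$

The forms $M_g(u)$ span a subspace $\mathcal M\subseteq\mathbb S^n$ of dimension $5|\Gamma|=2550$. For a subspace $S\subseteq\mathbb R^s$, all of them vanish on

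$$B_g(S)=S\times(S^\perp)^5\subseteq B_g .$$

Since $\binom{12}{7}\ge510$, we may choose distinct seven-element sets $C_g\subseteq\{1,\dots,12\}$. For $\tau\le13$, let $S_{g,\tau}=\mathbb R^s$ if $\tau\in C_g$, and let $S_{g,\tau}=\{0\}$ otherwise. For $\tau=14,15,16,17$, let $S_{g,\tau}$ be spanned, respectively, by

$$\{e_b:b\text{ odd}\},\quad\{e_b:b\text{ even}\},\quad\{e_b+e_{b+1}:b<s\text{ odd}\},\quad\{e_b+e_{b+1}:b<s\text{ even}\},$$

where $e_1,\dots,e_s$ is the standard basis. Put

$$V_{\kappa,\tau}=B_0\oplus\bigoplus_{g\text{ not of class }\kappa}B_g(S_{g,\tau}).$$

**Lemma 3.2** *A quadratic form that vanishes on every $V_{\kappa,\tau}$ belongs to $\mathcal M$.*

**Proof** Let $H$ be such a form. For $g\ne g'$, choose a class containing neither index. The sets $C_g$ and $C_{g'}$ intersect, neither contains the other, and neither contains $13$. Hence $(S_{g,\tau},S_{g',\tau})$ runs through all four combinations of $\{0\}$ and $\mathbb R^s$. Since $B_g=B_g(\{0\})\oplus B_g(\mathbb R^s)$, we get $H(B_g,B_{g'})=0$.

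In the same way, $H(B_0,\mathbb R^n)=0$, and $H$ vanishes on $B_g(\{0\})$ and on $B_g(\mathbb R^s)$. Its restriction to $B_g$ is therefore $2\sum_c\langle X_c\xi,\xi^c\rangle$ for some $s\times s$ matrices $X_c$.

Vanishing on $B_g(S)$ means that each $X=X_c$ maps $S$ into itself. For $\tau=14,15$ this gives $X_{ab}=0$ unless $a\equiv b\pmod2$. For $\tau=16,17$ it gives

$$X_{ab}=X_{a+1,b+1}\qquad(0\le a\le s,\ 1\le b<s,\ a\equiv b\bmod 2),$$

where rows $0$ and $s+1$ are understood to be zero. Thus $X$ is constant along diagonals. Each diagonal above the main one reaches row $0$, and each diagonal below it reaches row $s+1$. So $X$ is a multiple of the identity, and $H\in\mathcal M$. □

We can now prove the main result of this section.

**Theorem 3.3** *For $n\ge3200s$, there is an $s$-indefinite subspace of $\mathbb S^n$ of dimension $2550$ that is contained in no larger $s$-indefinite subspace.*

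**Proof** Let $\Sigma$ be the unit sphere of $\mathcal M^\perp$. We will construct an $s$-indefinite subspace $L$ of dimension $2550$ such that $L+\mathbb RH$ fails to be $s$-indefinite for every $H\in\Sigma$. An $s$-indefinite subspace containing $L$ then meets $\mathcal M^\perp$ only at zero. Its dimension is at most $2550$, so it equals $L$.

*Step 1: test vectors.* For $g=(\kappa,\tau,\mu,\nu)$, put $V_g=V_{\kappa,\tau}$, which is orthogonal to $B_g$. Let $d=\dim V_g$ and $p=\lceil d/4\rceil+3$. Since $d\ge140$, we have $3p+3\le d$. The objects of Lemma 3.1 are taken with this $p$; we suppress their dependence on $g$.

For each $(\kappa,\tau)$, split a basis of $V_{\kappa,\tau}$ into four groups of at most $p-3$ vectors. For the index $g$, let $\phi_2,\dots,\phi_p$ list group $\mu$ and let $\psi_4,\dots,\psi_p$ list group $\nu$, padded with zeros. Put $\phi_0=\phi_1=\psi_1=\psi_2=\psi_3=0$.

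Define $T_g^*:\mathcal W\to V_g$ by sending the coordinate vector of $a_i$ to $\phi_i$, that of $c_j^+$ to $\sqrt2\,\psi_j$, and all the others to zero. Then

$$T_g^*w_r=\sqrt{1-\alpha_j}\,\phi_i+\sqrt{\alpha_j}\,\phi_{i'}+\psi_j .$$

Suppose that $H[T_g^*w_r]=0$ for all $r$. A binary quadratic form vanishing in three distinct directions is zero, so the cases $j=1,2,3$ show that $H$ vanishes on the span of any two consecutive $\phi_i$. The case $\{i,i'\}=\{0,1\}$ gives $H[\psi_j]=0$. Therefore

$$\sqrt{1-\alpha_j}\,H(\phi_i,\psi_j)+\sqrt{\alpha_j}\,H(\phi_{i'},\psi_j)=0 .$$

Induction from $\phi_0=0$ gives $H(\phi_i,\psi_j)=0$ for all $i,j$.

If this holds for every $g$, then $H$ vanishes on every $V_{\kappa,\tau}$, and $H\in\mathcal M$ by Lemma 3.2. Hence $\max_{g,r}|H[T_g^*w_r]|$ has a positive minimum on $\Sigma$.

*Step 2: placing the families.* Let $e_g^c\in B_g$ have $\xi^c=e_1$ and all other components zero. Approximate $T_g^*$ by a map

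$$T_gz=\omega\,(z_0e_g^0+z_qe_g^1)+T_g'\big((z_f)_{f\in\mathcal F}\big),$$

where $\omega>0$ and $T_g':\mathbb R^{\mathcal F}\to V_g$ is injective. This is possible because $3p+3\le d$. The map $T_g$ is injective, and

$$T_g\mathcal W\cap N_g(u)=T_g\mathcal W(u)\qquad(u\ne0). \tag{7}$$

If the approximations are close enough, then for some $\eta>0$ the compact sets

$$\Sigma_g=\{H\in\Sigma:\max_r|H[T_gw_r]|\ge\eta\}$$

cover $\Sigma$.

Apply Lemma 3.1 to the forms $H\circ T_g$ with $H\in\Sigma_g$. Transport the resulting family to $T_g\mathcal W$, and extend it by zero on the orthogonal complement. Add $Ku_0\Pi_g$, where $\Pi_g$ is the orthogonal projection onto that complement, and call the result $P_g(u)$. By (7), Lemma 3.1, (F) and the compactness of $\Sigma_g$, a sufficiently large $K$ gives the following.

a′) For $u\ne0$, the form $P_g(u)$ takes a negative value on $N_g(u)\cap(B_g\oplus V_g)$.

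b′) For $H\in\Sigma_g$, there are $u\ne0$ and $\lambda$ such that $P_g(u)+\lambda H$ is positive definite on $N_g(u)$.

For $\mathbf u=(u_g)_{g\in\Gamma}\in(\mathbb R^5)^\Gamma$ and $\gamma>0$, define

$$Z_\gamma(\mathbf u)=\sum_{g\in\Gamma}\big(M_g(u_g)+\gamma P_g(u_g)\big),$$

and let $L_\gamma$ be the image of this linear map.

*Step 3: indefiniteness.* We claim that, for all small $\gamma$, every $\mathbf u\ne0$ satisfies $n_-(Z_\gamma(\mathbf u))\ge s+1$. Otherwise there are $\gamma_l\to0$ and unit vectors $\mathbf u^l\to\mathbf u$ with $n_-(Z_{\gamma_l}(\mathbf u^l))\le s$. In the limit, $\sum_gM_g(u_g)$ has at most $s$ negative eigenvalues. Each nonzero $u_g$ contributes $s$ of them, so exactly one $u_g$ is nonzero.

For this $g$, let $U=B_g\oplus V_g$. All the forms $M_{g'}$ with $g'\ne g$ vanish on $U$. Hence, on $U$,

$$Z_{\gamma_l}(\mathbf u^l)=M_g(u_g^l)+\gamma_lR_l,\qquad R_l\to P_g(u_g).$$

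By a′), there is $w\in N_g(u_g)\cap U$ with $P_g(u_g)[w]<0$. The subspace $N_g(u)\cap U$ varies continuously with $u\ne0$, so we can choose $w^l\in N_g(u_g^l)\cap U$ with $w^l\to w$.

Take a basis of an $s$-dimensional subspace of $B_g$ on which $M_g(u_g)$ is negative definite, and append $w^l/\sqrt{\gamma_l}$. In the Gram matrix of $Z_{\gamma_l}(\mathbf u^l)$ on these $s+1$ vectors, the leading $s\times s$ block tends to a negative definite matrix. The last diagonal entry tends to $P_g(u_g)[w]<0$, and the remaining entries are $O(\sqrt{\gamma_l})$. The Gram matrix is therefore eventually negative definite, a contradiction.

Thus, for small $\gamma$, the subspace $L_\gamma$ is $s$-indefinite and has dimension $2550$.

*Step 4: maximality.* Given $H\in\Sigma$, choose $g,u,\lambda$ as in b′). The sum of $N_g(u)$ and the positive eigenspace of $M_g(u)$ has dimension $n-s$. By (F), for small $\gamma$ the form

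$$M_g(u)+\gamma\big(P_g(u)+\lambda H\big)\in L_\gamma+\mathbb RH$$

is positive definite on this sum. It is therefore nonzero and has at most $s$ negative eigenvalues. The same choices work in a neighborhood of $H$. By compactness, every sufficiently small $\gamma$ works for all $H\in\Sigma$, and we take $L=L_\gamma$. □

**Theorem 3.4** *For $n\ge3200s$, there is an irreducible $s$-semigood transformation $\mathcal A:\mathbb S^n\to\mathbb R^m$ with*

$$m=\frac{n(n+1)}2-2551 .$$

**Proof** Let $L$ be given by Theorem 3.3. It meets the positive semidefinite cone only at zero, so by separation there is $Q\succ0$ orthogonal to $L$. Congruence preserves both $s$-indefiniteness and maximality. Replacing $L$ by $Q^{1/2}LQ^{1/2}$, we may assume that all its elements have trace zero.

Let $\mathcal A$ be surjective with kernel $L\oplus\mathbb RI$. A kernel element of nonpositive trace is $Z-\lambda I$ with $Z\in L$ and $\lambda\ge0$. If it is nonzero, it has at least $s+1$ negative eigenvalues. So $\mathcal A$ is $s$-semigood.

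If $L'\supseteq\ker\mathcal A$ is $s$-semigood, its trace-zero part is $s$-indefinite and contains $L$. That part equals $L$, and hence $L'=\ker\mathcal A$. □

By Lemma 2.2 ii), Theorem 3.3 also gives the corresponding result for recovery by feasibility alone, with $n(n+1)/2-2550$ measurements.

## 4 Compression under S-semigoodness Conditions

The subspaces of Section 3 come very close to violating (3). We now determine what a quantitative margin guarantees. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the nuclear, Frobenius and operator norms, and $\pi_G$ for the orthogonal projection onto a subspace $G$.

**Definition 4.1** ([11]) *Let $\zeta\in(0,1)$ and $\theta\ge1$. We say that $\mathcal A$ satisfies $SG_s(\zeta,\theta)$ if, for every $Z\in\ker\mathcal A$ and every index set $J$ with $|J|\le s$,*

$$\sum_{i\in J}\lambda_i(Z)\le\zeta\sum_{i\notin J}\max\{-\lambda_i(Z),\theta\lambda_i(Z)\}. \tag{8}$$

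This condition implies $s$-semigoodness. Indeed, if a nonzero kernel element has at most $s$ positive eigenvalues, then (8), with $J$ indexing them, shows that its trace is negative.

**Lemma 4.2** *There is an absolute constant $K\ge1$ with the following property. Let $G\subseteq\mathbb S^n$ be a subspace, and let $E$ be a uniformly random subspace of $G$ of codimension $k\ge1$ in $G$. With probability at least $2/3$,*

$$\|\pi_GZ\|_F\le K\sqrt{n/k}\,\|Z\|_*\qquad\text{whenever }\pi_GZ\in E .$$

**Proof** The $M^*$ bound [13, Theorem 9.4.2] states that, for a bounded set $T\subseteq G$,

$$\mathbb E\operatorname{diam}(T\cap E)\le\frac{C}{\sqrt k}\,\mathbb E\sup_{Y\in T}\langle\Xi,Y\rangle,$$

where $C$ is absolute and $\Xi$ is a standard Gaussian element of $\mathbb S^n$. Let $T$ be the projection onto $G$ of the nuclear norm unit ball. The last expectation is then $\mathbb E\|\pi_G\Xi\|$, which is at most $\mathbb E\|\Xi\|$ by Jensen's inequality. Since $\Xi$ is the symmetric part of a matrix with independent standard normal entries, $\mathbb E\|\Xi\|\le2\sqrt n$ [13, Theorem 7.3.1]. Markov's inequality completes the proof. □

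The upper bound below uses a random $B$. The lower bound uses a Kashin-type orthogonal splitting and, like the example in [3], couples a concentrated block to a flat one.

**Theorem 4.3** *There are absolute constants $c,C>0$ such that the following holds. Let $1\le s\le n/2$, $\zeta\in(0,1)$, $\theta\ge1$ and $\rho=\min\{1,\zeta\theta\}$.*

*1) Every $\mathcal A$ on $\mathbb S^n$ satisfying $SG_s(\zeta,\theta)$ has $\mu_s(\mathcal A)\le C(sn+\rho^2n^2)$.*

*2) Some $\mathcal A$ on $\mathbb S^n$ satisfying $SG_s(\zeta,\theta)$ has $\mu_s(\mathcal A)\ge c(sn+\rho^2n^2)$.*

**Proof** Put $h(Z)=\max_{|J|\le s}\sum_{i\in J}\lambda_i(Z)$. This is the maximum of $\langle Z,\Pi\rangle$ over orthogonal projections $\Pi$ of rank at most $s$. Hence $h$ is subadditive and $h(Z)\le\sqrt s\|Z\|_F$. If $Z$ violates (3), then $h(-Z)\ge\|Z\|_*/2$.

1\) We may assume $\rho\le1/4$, since always $\mu_s(\mathcal A)\le n^2$. Let $L=\ker\mathcal A$. By (8), $h(Z)\le\rho\|Z\|_*$ on $L$.

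Let $k$ be the least integer greater than $16K^2(\rho n+\sqrt{sn})^2$. If $\dim L^\perp\le k$, we are done. Otherwise choose $E\subseteq G=L^\perp$ as in Lemma 4.2. For a nonzero $Z'=Z+R$ with $Z\in L$ and $R\in E$, we have $\|Z\|_*\le\|Z'\|_*+\sqrt n\|R\|_F$. Therefore

$$h(Z')\le\rho\|Z\|_*+\sqrt s\|R\|_F\le\Big(\rho+\frac{K(\rho n+\sqrt{sn})}{\sqrt k}\Big)\|Z'\|_*<\tfrac12\|Z'\|_* .$$

Thus $L\oplus E$ is $s$-semigood, and its codimension is $k$.

2\) Every $s$-semigood subspace has codimension at least $s(n-s)\ge sn/2$. Indeed, the symmetric matrices supported on an off-diagonal $s\times(n-s)$ block and its transpose have trace zero and at most $s$ negative eigenvalues. So for any fixed $c_0>0$, an injective $\mathcal A$ proves the assertion when $s>c_0\rho^2n$. We may therefore assume

$$s\le c_0\rho^2n,\qquad c_0=\frac1{512K_1^4},\qquad K_1=12K+2 . \tag{9}$$

In particular, $n\ge512$.

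Put $n_1=\lfloor n/3\rfloor\ge n/4$, $n_2=n-n_1$ and $N=n_1(n_1+1)/2\ge n^2/32$. The space $G$ of trace-zero matrices in $\mathbb S^{n_2}$ has dimension at least $3N$. Take a random orthogonal decomposition

$$G=G_1\oplus G_2\oplus G_3,\qquad\dim G_1=\dim G_2=N .$$

By Lemma 4.2, for some such decomposition the bound $\|Y\|_F\le6K\|Y\|_*/\sqrt n$ holds on both $G_1\oplus G_2$ and $G_1\oplus G_3$. If $Y=Y_0+\lambda I$ with $Y_0\in G$, then $|\lambda|n_2\le\|Y\|_*$ and $\|Y_0\|_*\le2\|Y\|_*$. Hence

$$\|Y\|_F\le\frac{K_1}{\sqrt n}\|Y\|_*\quad\text{on }\ \mathbb RI\oplus G_1\oplus G_2\ \text{ and on }\ \mathbb RI\oplus G_1\oplus G_3 . \tag{10}$$

Choose a linear Frobenius isometry $\Phi:\mathbb S^{n_1}\to G_1$, and put $\gamma=8K_1\sqrt{s/n}/\rho$. By (9), $\gamma\le1$. Let the kernel of $\mathcal A$ be the following space of trace-zero block diagonal matrices:

$$L=\Big\{X\oplus\Big(\gamma\Phi X+Y-\frac{\operatorname{tr}X}{n_2}I\Big):X\in\mathbb S^{n_1},\ Y\in G_2\Big\}.$$

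We first verify (8). For $Z=X\oplus Z_2\in L$, orthogonality gives $\gamma\|X\|_F\le\|Z_2\|_F$. By (10),

$$h(Z)\le\sqrt s\|Z\|_F\le\frac{2\sqrt s}{\gamma}\|Z_2\|_F\le\frac\rho4\|Z\|_* .$$

The positive eigenvalues of $Z$ sum to $\|Z\|_*/2$, so those outside $J$ sum to at least $\|Z\|_*/4$. The right side of (8) is thus at least $\zeta\theta\|Z\|_*/4\ge h(Z)$, as required.

Now let $L'\supseteq L$ be $s$-semigood, of codimension $k$. Put

$$L''=\{Y\in G:0\oplus Y\in L'\},\qquad E=G\cap(L'')^\perp .$$

Then $\dim E\le k$. Also $E\subseteq G_1\oplus G_3$, because $G_2\subseteq L''$.

Let $\Pi\in\mathbb S^{n_1}$ be an orthogonal projection of rank $s$. For every $Y\in L''$, the matrix

$$(-\Pi)\oplus\Big(\frac s{n_2}I-\gamma(\Phi\Pi-Y)\Big)$$

is a nonzero element of $L'$ with trace zero. By (3), its second block cannot be positive semidefinite. Hence $\gamma\|\Phi\Pi-Y\|>s/n$. Duality between the operator and nuclear norms, followed by (10), gives

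$$\frac{s}{\gamma n}\le\min_{Y\in L''}\|\Phi\Pi-Y\|=\max_{\substack{Y'\in E\oplus\mathbb RI\\ \|Y'\|_*\le1}}\langle\Phi\Pi,Y'\rangle\le\frac{K_1}{\sqrt n}\|\pi_E\Phi\Pi\|_F .$$

Thus every such $\Pi$ satisfies

$$\|\pi_E\Phi\Pi\|_F^2\ge\frac{\rho^2s}{64K_1^4}. \tag{11}$$

Take $\Pi$ uniformly at random, and write $\Pi=(s/n_1)I+\Pi_0$. Then $\mathbb E\Pi_0=0$ and $\|\Pi_0\|_F^2\le s$. The orthogonal group acts irreducibly on the trace-zero matrices in $\mathbb S^{n_1}$, so the covariance of $\Pi_0$ on this space is a scalar, which is at most $s/(N-1)$. Averaging (11) and dividing by $s$, we obtain

$$\frac{\rho^2}{64K_1^4}\le\frac s{n_1}+\frac k{N-1}.$$

By (9), $s/n_1\le\rho^2/(128K_1^4)$. Therefore $k\ge\rho^2(N-1)/(128K_1^4)$. Since (9) also gives $sn\le\rho^2n^2$, the assertion follows. □

## 5 Conclusion

We have studied how far the measurements of an $s$-semigood transformation can be merged. For $n\ge3200s$ it may be impossible to save a single measurement, even though the kernel has dimension $2551$. No bound independent of $n$ is possible for irreducible sensing matrices in SNR. Under $SG_s(\zeta,\theta)$ and for $s\le n/2$, compression to the optimal order $sn$ is guaranteed precisely when $\min\{1,\zeta\theta\}=O(\sqrt{s/n})$.

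The constants $3200$ and $2551$ have not been optimized. We leave open the least possible kernel dimension of an irreducible transformation, and whether it remains bounded when $n<3200s$.
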